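# Sharp Convergence Rates for Shape Optimization using the Support Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antunes and Bogosel proved that optimizers among convex sets with a polynomial support function converge, along subsequences, to optimizers among all convex sets. Their theorem gives no rate and assumes that convexity is imposed exactly. We prove that for Lipschitz functionals the error at degree $N$ is $O(N^{-1})$, and $O(N^{-2})$ under a constant width constraint. The same rates hold in $\mathbb R^d$ when convexity is imposed at only $O(N^{d-1})$ points. Both rates, and the order of the number of points, are optimal in every dimension. For Dirichlet eigenvalues the error has exact order $N^{-1}$ if and only if no minimizer is strictly convex. For the planar Blaschke–Lebesgue problem we find the leading term of the error.

## 1 Introduction

Many questions in convex geometry and spectral theory take the form
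$$\min_{K\in\mathcal M}\mathcal G(K),$$
where $\mathcal M$ is a family of convex subsets of $\mathbb R^d$, possibly subject to volume, width or inclusion constraints. The minimizers are seldom explicit, so they are approximated by finite dimensional problems.

Bayen and Henrion [5] proposed to truncate the Fourier series of the support function. Antunes [2] imposed the convexity inequality at finitely many points only. Antunes and Bogosel [3] developed these ideas into a general method in dimensions two and three. Their main theoretical result [3, Theorem 2] says that, for continuous $\mathcal G$, the limit points of the truncated minimizers solve the original problem. It gives no error estimate. It also requires convexity in every direction, whereas a polynomial which satisfies the constraint at finitely many points need not be a support function.

Bogosel [6] pointed out that truncated expansions cannot reproduce segments in the boundary, and introduced a polygonal scheme in the plane. Discretizations by meshes and polytopes are analyzed in [4, 24]. Error estimates for spherical harmonics in the Minkowski problem are given in [17], and Jackson estimates for convex functions in [7]. To our knowledge, neither the rate of the method of [3] nor its convergence under pointwise constraints has been established.

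Our upper bounds start from two known tools: the kernel of Newman and Shapiro [22], and Kiderlen's theorem [14] that non-negative zonal kernels preserve support functions. The main new fact is that a polynomial kernel produces an exact support function from a polynomial which is convex only at the nodes of a cubature formula. The lower bounds of order $N^{-1}$ come from the opposite phenomenon: a body of degree $N$ stays convex under every smooth deformation of size $c_0/N$.

Section 2 fixes the notation. Section 3 contains the main results, Theorems 1 and 2. Section 4 treats geometric functionals evaluated directly on the coefficients, and Section 5 proves lower bounds for three problems from [3]. The contributions are the following.

- *Rates.* The error is $O(N^{-1})$, or $O(N^{-2})$ for constant width. This follows from an estimate valid for all continuous functionals (Theorem 2).
- *Finitely many constraints.* A number of points proportional to the number of unknowns suffices, and is necessary (Theorems 1 and 3, Remark 1).
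- *Dirichlet eigenvalues.* For every $\lambda_k$ and every $d$, the error is $o(N^{-1})$ if some minimizer is strictly convex, and has exact order $N^{-1}$ otherwise (Theorem 4).
- *Constant width.* The least area at degree $N$ and width $w$ exceeds that of the Reuleaux triangle by $(\pi^2/\sqrt3+o(1))\,w^2N^{-2}$ (Theorem 5).
- *Cheeger sets.* The error has exact order $N^{-1}$ for every convex polytope (Theorem 6).

## 2 Support function parametrization

We refer to [25] for standard facts about convex sets. Let $d\ge2$, and let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. The support function of a compact convex set $K$ is $p_K(u)=\max_{x\in K}x\cdot u$. The Hausdorff distance is $d_H(K,L)=\|p_K-p_L\|_\infty$.

Functions on the sphere are extended to be homogeneous of degree one. We write $D^2p$ for the Hessian of the extension, so that $D^2p(u)u=0$, and we measure it in the Frobenius norm. If $\gamma$ is a unit speed great circle and $f=p\circ\gamma$, then
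$$f+f''=D^2p(\gamma)[\gamma',\gamma'],\qquad \operatorname{tr}D^2p=\Delta_\tau p+(d-1)p. \tag{1}$$
A $C^2$ function is a support function exactly when $D^2p\succeq0$ everywhere.

For $N\ge2$, let $\Pi_N$ be the space of spherical polynomials of degree at most $N$. Its dimension has order $N^{d-1}$. For a finite set $X\subset\mathbb S^{d-1}$, put
$$\mathcal P_N(X)=\{p\in\Pi_N: D^2p(x)\succeq0\text{ for all }x\in X\}.$$
We call $X$ *admissible* for $N$ if there are weights $a_x\ge0$ such that
$$\int f\,d\sigma=\sum_{x\in X}a_xf(x)\quad\text{for all }f\in\Pi_q,\qquad q=\max\{3,d\}(N+2). \tag{2}$$
Product Gauss grids give admissible sets with $O(N^{d-1})$ points. More generally, every finite set which meets all caps of radius $c_d/N$ is admissible, for a suitable $c_d>0$ [20]. The weights are used only in the proofs.

Below, $X$ is always admissible unless stated otherwise. The positive constants $C,c_0$ never depend on $N$ or $X$, and $C_d$ depends only on $d$.

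### 2.1 Dimension 2

The constraints are the linear inequalities $p+p''\ge0$ at the nodes, as in [2, 3]. Any $M\ge3N+7$ equally spaced nodes are admissible.

### 2.2 Dimension 3

The constraint says that the tangential $2\times2$ block of $D^2p(x)$ has non-negative determinant and trace. Only the determinant is constrained in [3]. Our results require in addition the linear inequality $\Delta_\tau p+2p\ge0$ at each node.

## 3 Theoretical aspects

### 3.1 Optimal shapes

Let $B$ be the closed ball of radius $R$ centered at the origin. Let $\mathcal K^d$ be the class of non-empty compact convex subsets of $B$, and put $\mathcal K_N^d=\{K\in\mathcal K^d:p_K\in\Pi_N\}$. We consider three kinds of classes $\mathcal M\subset\mathcal K^d$.

**(A)** The sets contained in a convex body $\Omega\subset B$ with $0\in\operatorname{int}\Omega$. The choice $\Omega=B$ gives $\mathcal K^d$.

**(B)** The sets with $\mathcal C(K)\ge c$, where $c>0$ and $\mathcal C$ is continuous and positively homogeneous of degree $\alpha>0$.

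**(C)** The sets of constant width $w$.

Let $\mathcal G:\mathcal M\to\mathbb R\cup\{+\infty\}$ be continuous and not identically $+\infty$. Put
$$m=\min_{\mathcal M}\mathcal G,\qquad m_N=\min_{\mathcal M\cap\mathcal K_N^d}\mathcal G.$$
By Blaschke's theorem these minima are attained whenever the classes are non-empty. We write $K_N$ for a minimizer of the second problem.

In case (B) we assume that some minimizer of the first problem lies in the interior of $B$. This room to dilate, like the homogeneity of $\mathcal C$, is also used by the proof in [3].

The following examples are taken from [3].

**Problem 1 (Dirichlet eigenvalues).** Minimize $|K|^{2/d}\lambda_k(K)$ under the constraint $|K|\ge1$.

This scale invariant functional has minimizers among all convex bodies, and those of unit volume have bounded diameter [11, Theorem 2.4.1 and its proof]. We take $B$ so large that each of them has a translate in its interior.

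**Problem 2 (Constant width).** Minimize $|K|$ among bodies of constant width $w$, with $R\ge w$.

**Problem 3 (Cheeger sets).** Minimize $\mathcal H^{d-1}(\partial K)/|K|$ among convex $K\subset\Omega$, the value being $+\infty$ if $|K|=0$.

### 3.2 A filter for support functions

Let $G$ be the orthogonal polynomial of degree $\lfloor N/2\rfloor+1$ for the weight $(1-t^2)^{(d-3)/2}$ on $[-1,1]$, and let $\xi$ be its largest zero. Following [22], put
$$\kappa(t)=\text{const}\cdot\Big(\frac{G(t)}{t-\xi}\Big)^2,\qquad Tp(u)=T_Np(u)=\int\kappa(u\cdot y)p(y)\,d\sigma(y),$$
with the normalization $T1=1$. The kernel is non-negative and has degree at most $N$.

The operator $T$ multiplies the harmonics of each degree by a constant. It therefore commutes with $\Delta_\tau$ and preserves the identity $p(u)+p(-u)=w$. It maps into $\Pi_N$ and does not increase the uniform norm. Since $G$ is orthogonal to $G/(t-\xi)$,
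$$\int\kappa(u\cdot y)\,y\,d\sigma(y)=\xi u,\qquad \int\kappa(u\cdot y)|y-u|^2d\sigma(y)=2(1-\xi)=:\varepsilon^2. \tag{3}$$
We have $\varepsilon\le C_d/N$ by [26, Theorem 8.9.1]. Also $\xi\ge d^{-1/2}$, because the largest zero increases with the degree.

The next identity gives a form of Kiderlen's theorem to which cubature can be applied.

**Property 1.** *Let $p\in C^2(\mathbb S^{d-1})$. In any orthonormal basis $e_1,\dots,e_d$, put $Jy=(-y_2,y_1,0,\dots,0)$. Then*
$$D^2(Tp)(e_1)[e_2,e_2]=\int\Big(\kappa(y_1)D^2p(y)[Jy,Jy]+\tilde\kappa(y_1)\sum_{i\ge3}\partial_{ii}p(y)\Big)d\sigma(y), \tag{4}$$
*where $\tilde\kappa(t)=\int_0^1\kappa(st)s^{d-2}ds$ is a non-negative polynomial of degree at most $N$. In particular, $T$ preserves support functions.*

*Proof:* By rotation invariance, $Tp(e^{sJ}e_1)=\int\kappa(y_1)p(e^{sJ}y)\,d\sigma$. Apply $1+\partial_s^2$ at $s=0$, and use (1) and $p(y)=y\cdot\nabla p(y)$. The left side of (4) becomes
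$$\int\kappa(y_1)\Big(D^2p(y)[Jy,Jy]+\sum_{i\ge3}y_i\partial_ip(y)\Big)d\sigma(y).$$
The second term is the normalized flux through the sphere of the bounded field $\kappa(z_1)(0,0,\partial_3p,\dots,\partial_dp)(z)$. The divergence of this field is $\kappa(z_1)\sum_{i\ge3}\partial_{ii}p(z)$, and $D^2p$ is homogeneous of degree $-1$. The divergence theorem in the unit ball and polar coordinates give (4).

The last assertion follows for smooth support functions, and then for all of them by density. $\square$

**Property 2.** *For $p\in C^2(\mathbb S^{d-1})$,*
$$\|Tp-p\|_\infty\le C_dN^{-2}\big(\|D^2p\|_\infty+\|Tp\|_\infty\big). \tag{5}$$
*For $K\in\mathcal K^d$, the error $e_N(K)=\|Tp_K-p_K\|_\infty$ is at most $C_dR/N$. It is $o(1/N)$ if $K$ is strictly convex, and at most $C_dR/N^2$ if $K$ has constant width.*

*Proof:* With $f$ as in (1) and $0\le t\le\pi$,
$$\frac{f(t)+f(-t)}2-f(0)\cos t=\frac12\int_{-t}^t\sin(t-|s|)(f+f'')(s)\,ds.$$
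The right side has modulus at most $(1-\cos t)\|D^2p\|_\infty$. Averaging over great circles through $u$ and then against $\kappa$ gives $\|Tp-\xi p\|_\infty\le(1-\xi)\|D^2p\|_\infty$. Since $\xi(Tp-p)=(Tp-\xi p)-(1-\xi)Tp$, this proves (5).

The function $p_K$ is $R$-Lipschitz, so (3) gives $e_N(K)\le R\varepsilon$.

If $K$ is strictly convex, then $p_K$ is $C^1$. Hence for every $\eta>0$ there is $C_\eta$ such that, on the sphere,
$$|p_K(y)-\nabla p_K(u)\cdot y|\le\eta|y-u|+C_\eta|y-u|^2.$$
By (3), $\|Tp_K-\xi p_K\|_\infty\le\eta\varepsilon+C_\eta\varepsilon^2$, so $e_N(K)=o(1/N)$.

A smooth support function of constant width $w$ satisfies $D^2p(u)+D^2p(-u)=w(I-u\otimes u)$, and therefore
$$0\preceq D^2p\preceq wI. \tag{6}$$
If $K$ has constant width $w\le2R$, apply (5) and (6) to $T_Mp_K$ and let $M\to\infty$. $\square$

**Property 3.** *Let $K\in\mathcal K_N^d$ and $R_N=(2N+1)R$. Then $D^2p_K\preceq R_NI$. If $x\in K$ satisfies $x\cdot u=p_K(u)$ for a unit vector $u$, then*
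$$(y-x)\cdot u\le-\frac{|y-x|^2}{2R_N}\qquad\text{for all }y\in K. \tag{7}$$

*Proof:* On a great circle, $f+f''$ is a non-negative trigonometric polynomial of degree at most $N$ and mean at most $R$. Its $2N+1$ complex Fourier coefficients have modulus at most $R$, so $f+f''\le R_N$.

Thus $R_N-p_K$ is the support function of a convex set $L$, and $K+L$ is the ball of radius $R_N$. If $z\in L$ maximizes $z\cdot u$, then $x+z=R_Nu$. The inequality $|y+z|\le R_N$ is (7). $\square$

The following consequence is a variant of Polyak's convexity principle [23].

**Property 4.** *For every $A>0$ there is $a>0$, independent of $N$, with the following property. If $K\in\mathcal K_N^d$ has interior points, $\|V\|_{C^2(\mathbb R^d;\mathbb R^d)}\le A$ and $|t|\le a/N$, then $(\mathrm{Id}+tV)(K)$ is convex.*

*Proof:* For small $a$, the map $\Phi=\mathrm{Id}+tV$ is a diffeomorphism and $(D\Phi)^{-1}$ has operator norm at most $2$. Let $x\in\partial K$ have outer unit normal $u$, and put $\nu=D\Phi(x)^{-T}u$. For $y\in K$, Taylor's formula and (7) give
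$$\nu\cdot(\Phi(y)-\Phi(x))\le\Big(C_dA|t|-\frac1{2R_N}\Big)|y-x|^2\le0$$
when $a$ is small. So the compact set $\Phi(K)$ has interior points and a supporting hyperplane at every boundary point. It is therefore convex. $\square$

### 3.3 Convergence results

We first show that finitely many constraints control convexity everywhere.

**Theorem 1.** *Let $p\in\mathcal P_N(X)$. Then $Tp$ is the support function of a convex set $K[p]$. If $K[p]\subset B$, then*
$$\|p-Tp\|_\infty\le C_dR\,N^{-1}.$$
*If moreover $p(u)+p(-u)\equiv w$, then $K[p]$ has constant width $w$ and*
$$\|p-Tp\|_\infty\le C_dR\,N^{-2}.$$

*Proof:* The extension of $p$ is $\sum_{l\le N}|x|^{1-l}Y_l(x)$, where $Y_l$ is a homogeneous polynomial of degree $l$. On the sphere, the entries of $D^2p$ therefore belong to $\Pi_{N+2}$. The integrand in (4) has degree at most $2N+4$ and is non-negative on $X$. By (2), its integral is non-negative. Since the basis is arbitrary, $Tp$ is a support function.

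Put $F=|D^2p|^2\in\Pi_{2N+4}$ and $S=\|D^2p\|_\infty$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so $F\le S\operatorname{tr}D^2p$ on $X$. Applying (2) twice and using (1), we get
$$TF\le S\,T(\operatorname{tr}D^2p)=S\operatorname{tr}D^2(Tp)\quad\text{on }\mathbb S^{d-1}. \tag{8}$$

By Bernstein's inequality on great circles, $F\ge S^2/2$ on a cap $U$ of radius $1/(4N+8)$. Let $U'$ be the set of points of the sphere within distance $2\varepsilon$ of $U$. Then $\sigma(U')\le C_d\sigma(U)$. By (3) and Chebyshev's inequality, $\int_{U'}\kappa(u\cdot y)\,d\sigma(u)\ge3/4$ for $y\in U$. Hence
$$\int_{U'}TF\,d\sigma\ge\tfrac38S^2\sigma(U).$$
Together with (8), this gives
$$\|D^2p\|_\infty\le C_d\|\operatorname{tr}D^2(Tp)\|_\infty.$$
The right side is at most $C_dRN$ by Property 3. In the constant width case it is at most $C_dR$ by (6). Both estimates now follow from (5). $\square$

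**Remark 1.** Theorem 1 fails for any set $X$ with $\binom d2\#X<\dim\Pi_N-d-1$, so the order $N^{d-1}$ is optimal. Indeed, there is then a non-zero $f\in\Pi_N$, without harmonics of degree $0$ or $1$, such that $D^2f=0$ on $X$. Thus $R+sf\in\mathcal P_N(X)$ for all real $s$. If every $R+sTf$ is a support function, then $D^2Tf=0$, so $Tf$ is linear and hence zero. In that case $K[R+sf]=B$, although $R+sf$ is unbounded in $s$.

Theorem 1 allows us to define the fully discrete problem
$$m_{N,X}=\min\{\mathcal G(K[p]):p\in\mathcal P_N(X),\ K[p]\in\mathcal M\}. \tag{9}$$
Its feasible set is compact by the same theorem.

Fix a minimizer $K^*$ of $\mathcal G$ on $\mathcal M$, interior to $B$ in case (B). Let $\omega_{\mathcal G}(t)$ be the supremum of $|\mathcal G(K)-\mathcal G(K^*)|$ over $K\in\mathcal M$ with $d_H(K,K^*)\le t$. Define $\omega_{\mathcal C}$ in the same way, over $K\in\mathcal K^d$.

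**Theorem 2.** *Let $e_N=e_N(K^*)$. For all large $N$,*
$$0\le m_N-m\le m_{N,X}-m\le\omega_{\mathcal G}(C\delta_N), \tag{10}$$
*where $\delta_N=e_N$ in cases (A), (C), and $\delta_N=e_N+\omega_{\mathcal C}(2e_N)$ in case (B).*

*In particular, if the moduli involved are $O(t)$, both errors are $O(N^{-1})$ in cases (A), (B), and $O(N^{-2})$ in case (C). They are then $o(N^{-1})$ if $K^*$ is strictly convex.*

*For any continuous $\mathcal G$, all limit points of $K_N$ are minimizers. Solutions $p_N$ of (9) form a relatively compact sequence in $C(\mathbb S^{d-1})$, and their limit points are support functions of minimizers.*

*Proof:* The first two inequalities hold because $K[p]\in\mathcal M\cap\mathcal K_N^d$ for every feasible $p$.

Let $L\in\mathcal K^d$ have support function $T^2p_{K^*}$, so that $d_H(L,K^*)\le2e_N$. For $s>0$, the function $p=sTp_{K^*}$ belongs to $\mathcal P_N(X)$, and $K[p]=sL$. We choose $s$ so that $sL\in\mathcal M$.

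- In case (A), let $r=\min p_\Omega>0$. Then $p_L\le(1+2e_N/r)p_\Omega$, and we take $s=(1+2e_N/r)^{-1}$.
- In case (B), take $s=(\mathcal C(K^*)/\mathcal C(L))^{1/\alpha}$, as in [3]. For large $N$ we have $|s-1|\le C\omega_{\mathcal C}(2e_N)$ and $sL\subset B$.
- In case (C), take $s=1$.

In each case $d_H(sL,K^*)\le C\delta_N$, which proves (10). The rates follow from Property 2.

Since $\delta_N\to0$, both $K_N$ and $K[p_N]$ are minimizing sequences in the compact class $\mathcal M$. Finally, $\|p_N-Tp_N\|_\infty\to0$ by Theorem 1. $\square$

**Remark 2.** The moduli are $O(t)$ in Problems 1–3. If $K^*$ contains a ball of radius $r$ and $d_H(K,K^*)\le t<r$, then $K$ lies between the dilates of $K^*$ by $1\pm t/r$ about the center of that ball. Volume, perimeter and Dirichlet eigenvalues are monotone and homogeneous, which gives the claim.

**Remark 3.** The rate $N^{-1}$ is optimal already for $\mathcal M=\mathcal K^d$. Let the boundary of a convex body $Q\subset B$ contain a segment of length $\ell$, and let $\mathcal G=d_H(\cdot,Q)$. Suppose $K\in\mathcal K_N^d$ and $\mathcal G(K)=\delta$. Apply (7), with $u$ an outer normal of $Q$ along the segment, to points of $K$ within $\delta$ of its endpoints. This gives $\ell\le2\delta+4\sqrt{R_N\delta}$, so $\delta\ge c_0/N$.

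## 4 Numerical framework

In [3], volumes and areas are computed by polynomial formulas in the coefficients of $p$, whether or not $p$ is a support function. We show that this also gives the rates of Theorem 2. The filter is then needed only in the proof.

For smooth functions on the sphere, put
$$\mathcal V(f_1,\dots,f_d)=\beta_d\int f_1\,\mathsf D(f_2,\dots,f_d)\,d\sigma.$$
Here $\beta_d$ is the volume of the unit ball, and $\mathsf D$ is the mixed discriminant of the restrictions of $D^2f_i(u)$ to $u^\perp$. This is the symmetric multilinear extension of the mixed volume [25, Chapter 5]. Let $\mathcal V_j(p)$ be its value when $j$ arguments equal $p$ and the others equal $1$. For a support function, $\mathcal V_d$ is the volume and $d\,\mathcal V_{d-1}$ is the perimeter.

**Property 5.** *For $p,\tilde p\in\mathcal P_N(X)$ and $1\le j\le d$,*
$$|\mathcal V_j(p)-\mathcal V_j(\tilde p)|\le j\beta_d\max\{\|p\|_\infty,\|\tilde p\|_\infty\}^{j-1}\|p-\tilde p\|_\infty.$$

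*Proof:* Let $f\in\Pi_N$ and $p_2,\dots,p_d\in\mathcal P_N(X)$. The function $\mathsf D(p_2,\dots,p_d)$ is non-negative on $X$. It is obtained by polarizing the sum of the principal minors of order $d-1$ of $D^2p$, so its degree is at most $(d-1)(N+2)$. By (2),
$$|\mathcal V(f,p_2,\dots,p_d)|\le\|f\|_\infty\mathcal V(1,p_2,\dots,p_d).$$
Since $\mathcal V$ is symmetric and $1\in\mathcal P_N(X)$, we can repeat this in each argument. The resulting bound is $\beta_d\|f\|_\infty\prod_i\|p_i\|_\infty$. Apply it with $f=p-\tilde p$ to the $j$ terms of the telescoping sum. $\square$

Let $\mathcal G=\Psi(\mathcal V_1,\dots,\mathcal V_d)$, with $\Psi:\mathbb R^d\to\mathbb R$ locally Lipschitz. Let $\hat m_N$ be the minimum of $\Psi(\mathcal V_1(p),\dots,\mathcal V_d(p))$ over those $p\in\mathcal P_N(X)$ which satisfy $p\le R$ on $X$ and the relevant constraint:

- in case (A), $p\le p_\Omega$ on $X$;
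- in case (B) with $\mathcal C=\mathcal V_j$, the inequality $\mathcal V_j(p)\ge c$;
- in case (B) with $\mathcal C$ the minimal width, $p(x)+p(-x)\ge c$ for $x\in X$;
- in case (C), $p(u)+p(-u)\equiv w$.

In case (B), assume also that $m$ does not change when $R$ is doubled.

**Theorem 3.** *For large $N$, we have $|\hat m_N-m|\le CN^{-1}$ in cases (A), (B), and $|\hat m_N-m|\le CN^{-2}$ in case (C).*

*Proof:* Support functions of sets in $\mathcal M\cap\mathcal K_N^d$ are feasible. Thus $\hat m_N\le m_N$, and Theorem 2 gives the upper bound.

Conversely, let $p$ be feasible. By (2), $Tp\le R$, so $K[p]\subset B$. Theorem 1 and Property 5 show that $\|p-Tp\|_\infty$ and all $|\mathcal V_j(p)-\mathcal V_j(Tp)|$ are $O(N^{-1})$, or $O(N^{-2})$ in case (C). In case (C) we have $K[p]\in\mathcal M$, and the lower bound follows.

In the other cases, $Tp$ satisfies the listed constraints up to $C/N$. By (2) and (3), every point of the sphere is within $\varepsilon$ of $X$. Since $Tp$ and $p_\Omega$ are $R$-Lipschitz, the pointwise constraints hold everywhere up to $C/N$. A dilation of $K[p]$ by a factor $1+O(N^{-1})$ therefore satisfies the exact constraint and lies in $2B$. It changes $\mathcal G$ by $O(N^{-1})$. $\square$

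For Problem 2 in dimension three, $\mathcal V_3$ is the quadratic volume formula used in [3] to test Meissner's conjecture. With the constraints of Section 2.2, its discrete minimum is thus within $O(N^{-2})$ of the least volume of a body of width $w$, whatever the minimizing bodies are.

## 5 Applications

We now prove lower bounds for $m_N-m$. By (10), they also hold for $m_{N,X}-m$.

### 5.1 Dirichlet eigenvalues under volume and convexity constraints

We need a regularity statement. Its proof adapts to convex sets the arguments of Mazzoleni, Terracini and Velichkov [18] and of Kriventsov and Lin [16]. Recall that the Dirichlet eigenfunctions of a convex body are Lipschitz and belong to $H^2$.

**Property 6.** *Let $v_1,\dots,v_J$ be Dirichlet eigenfunctions of a convex body $K$ for an eigenvalue $\lambda$. If $\sum_i|\nabla v_i|^2=1$ almost everywhere on $\partial K$, then $\partial K$ is real analytic. In particular, $K$ is strictly convex.*

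*Proof:* Let $\phi>0$ be a first eigenfunction. The functions $v_i(x)e^{\sqrt\lambda s}$ and $\phi(x)e^{\sqrt{\lambda_1}s}$ are harmonic in the Lipschitz domain $\operatorname{int}K\times\mathbb R$. By the boundary Harnack principle [13], each $v_i/\phi$ is Hölder continuous up to $\partial K$.

The boundary gradients are normal, and differentiation along transversal lines gives $\nabla v_i=(v_i/\phi)\nabla\phi$ almost everywhere on $\partial K$. Hence
$$|\nabla\phi|=g:=\Big(\sum_iv_i^2/\phi^2\Big)^{-1/2}\quad\text{a.e. on }\partial K.$$
Since $\nabla\phi$ is bounded, $g$ is finite, positive and Hölder continuous near $\partial K$. The extension of $\phi$ by zero satisfies $\Delta\phi+\lambda_1\phi=g\,\mathcal H^{d-1}|_{\partial K}$.

Let $x_0\in\partial K$ have tangent cone $\Gamma$, and let $\phi_0$ be a subsequential limit of $\phi(x_0+rx)/r$ as $r\to0$. It is non-negative and Lipschitz, vanishes outside $\Gamma$, and satisfies $\Delta\phi_0=g(x_0)\mathcal H^{d-1}|_{\partial\Gamma}$. In particular it is subharmonic and non-zero.

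If $\Gamma$ were not a half-space, it would lie in a wedge of opening less than $\pi$. The supremum of $\phi_0$ over translations along the edge would be a planar Lipschitz subharmonic function, supported in a sector of that opening. It would vanish by the Phragmén–Lindelöf theorem, a contradiction. So $\Gamma$ is a half-space, with inner normal $\nu$, and Liouville's theorem gives $\phi_0=g(x_0)(x\cdot\nu)^+$.

This first order expansion at every $x_0$ shows that $\phi$ satisfies $|\nabla\phi|=g$ in the viscosity sense. For such a problem, with bounded continuous right hand side and positive Hölder datum $g$, a Lipschitz free boundary is $C^{1,\alpha}$ [9, Theorem 1.2]. In a $C^{1,\alpha}$ domain the harmonic quotients above are $C^{1,\alpha}$ [10, Theorem 1.1]. Thus $g\in C^{1,\alpha}$, which makes the free boundary $C^{2,\alpha}$ ([15]; see [18, Section 5] for this bootstrap).

After orthogonal changes of the coordinates and of $(v_1,\dots,v_J)$, we have $\nabla v_1(x_0)=e_d$ and $\nabla v_i(x_0)=0$ for $i\ge2$. Use $y=(x',v_1(x))$ as local coordinates. The functions $\psi=x_d$ and $v_2,\dots,v_J$ are $C^{2,\alpha}$ solutions of an analytic second order system in $\{y_d>0\}$, with boundary conditions
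$$v_i=0\quad(i\ge2),\qquad (1+|\nabla'\psi|^2)\Big(1+\sum_{i\ge2}(\partial_{y_d}v_i)^2\Big)=(\partial_{y_d}\psi)^2.$$
At $x_0$, the principal part of the linearization is the Laplacian in each unknown, with a Neumann condition for $\psi$ and Dirichlet conditions for the others. Solutions of analytic elliptic systems with complementing boundary conditions are analytic up to the boundary [21, Chapter 6]. Hence $\partial K$ is analytic. A compact analytic hypersurface contains no segment. $\square$

**Theorem 4.** *Consider Problem 1, with $d\ge2$ and $k\ge1$.*

1. *If some minimizer is strictly convex, then $m_N-m=o(N^{-1})$.*
2. *Otherwise, $c_0N^{-1}\le m_N-m\le CN^{-1}$ for all large $N$.*

*The second case occurs for $d=k=2$.*

*Proof:* The upper bounds follow from Theorem 2. Suppose that $N(m_N-m)\to0$ along a subsequence. We may assume that $K_N$ converges to a minimizer $K$. It suffices to show that $\partial K$ is analytic. Let $E_k$ be the eigenspace of $\lambda_k(K)$, and put $\Lambda=2\lambda_k(K)/(d|K|)$.

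Fix $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. By Property 4, the set $K_N^t=(\mathrm{Id}+tV)(K_N)$ is convex for $t=a/N$. Therefore
$$\mathcal G(K_N^t)-\mathcal G(K_N)\ge m-m_N=o(t). \tag{11}$$

Let $v$ have unit $L^2$ norm and lie in the span of the first $k$ eigenfunctions of $K_N$. The Rayleigh quotient of $v\circ(\mathrm{Id}+tV)^{-1}$ is $\|\nabla v\|_2^2+t\,r(v)+O(t^2)$, uniformly in $v$ and $N$, where
$$r(v)=\int\Big[\big(|\nabla v|^2-\|\nabla v\|_2^2v^2\big)\operatorname{div}V-2\nabla v\cdot DV\nabla v\Big]dx.$$
Let $v_N$ maximize this quotient. The min-max principle gives
$$\lambda_k(K_N^t)\le\lambda_k(K_N)+t\,r(v_N)+O(t^2).$$
Comparison with the $k$-th eigenfunction gives $\|\nabla v_N\|_2^2=\lambda_k(K_N)+O(t)$. Along a further subsequence, the first $k$ eigenfunctions of $K_N$ converge in $H^1(\mathbb R^d)$ to corresponding eigenfunctions of $K$ [11, Section 2.3]. We may thus assume that $v_N\to v\in E_k$ in $H^1$.

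Since $|K_N^t|=|K_N|+t\int_{K_N}\operatorname{div}V+O(t^2)$, inequality (11) and Rellich's identity give
$$0\le r(v)+\Lambda\int_K\operatorname{div}V=\int_{\partial K}\big(\Lambda\|v\|_2^2-|\nabla v|^2\big)V\cdot n=:Q_V(v). \tag{12}$$
So the linear space of quadratic forms $Q_V$ on $E_k$ does not meet the open cone of negative definite forms. By separation, it is orthogonal to a positive semidefinite matrix of trace one. Diagonalizing this matrix gives orthonormal $v_i\in E_k$ and weights $\theta_i\ge0$, of sum one, with $\sum_i\theta_iQ_V(v_i)=0$ for all $V$. Hence $\sum_i\theta_i|\nabla v_i|^2=\Lambda$ almost everywhere on $\partial K$. Property 6 applies and proves the dichotomy.

Now let $d=k=2$, and suppose that the first case holds. We have just shown that some minimizer $K$ then has analytic boundary. We conclude with the nodal line argument of Henrot and Oudet [12].

The curvature of $\partial K$ is positive outside a finite set. If $V$ vanishes near that set, then $(\mathrm{Id}+tV)(K)$ is convex for small $|t|$. Repeat the computation above on the fixed domain $K$, using the span of the first eigenfunction and a given unit $v\in E_2$. It gives $Q_{\pm V}(v)\ge0$, so $|\nabla v|^2=\Lambda>0$ on $\partial K$. But in a smooth convex planar domain the nodal line of a second eigenfunction meets the boundary [19], and $\nabla v$ vanishes there. This is a contradiction. $\square$

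### 5.2 Minimal area under constant width constraint

By the Blaschke–Lebesgue theorem, the minimizers of Problem 2 in the plane are exactly the Reuleaux triangles.

**Theorem 5.** *For Problem 2 with $d=2$,*
$$m_N=\frac{\pi-\sqrt3}2\,w^2+\frac{\pi^2w^2}{\sqrt3\,N^2}+o(N^{-2}).$$
*For large $N$, the Hausdorff distance from $K_N$ to the nearest Reuleaux triangle of width $w$ lies between $c_0N^{-2}$ and $CN^{-2}$.*

*Proof:* By scaling, let $w=2$. Write $p=1+h$ and $\rho=h+h''$. The constraints are $h(\theta+\pi)=-h(\theta)$ and $|\rho|\le1$. The area is $\pi+\frac12\int_0^{2\pi}h\rho$.

The Reuleaux triangle corresponds to $\rho_*=\operatorname{sgn}\sin3\theta$ and
$$h_*(\theta)=1-\frac{\cos(\theta-\pi/6)}{\cos(\pi/6)}\ \text{ on }[0,\pi/3],\qquad h_*(\theta+\pi/3)=-h_*(\theta).$$
The zeros of $h_*$ are the multiples of $\pi/3$, where $|h_*'|=1/\sqrt3$. Between them $|h_*|$ is concave.

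Put $z=h-h_*$ and $\delta=\rho-\rho_*=z+z''$. Both $h_*$ and $\delta$ have sign opposite to $\rho_*$, so
$$|K|-m=L+\frac12\int z\delta,\qquad L=\int h_*\delta=\int|h_*||\delta|. \tag{13}$$
By Wirtinger's inequality, $\int z\delta\le0$.

*Upper bound.* We use Vaaler's approximation of the sign function [27]. Its error $E$ is the odd function given for $x>0$ by $E(x)=\pi^{-2}\sin^2(\pi x)\,b(x)$, where
$$b(x)=\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x=\int_0^\infty e^{-xs}\Big(s\coth\frac s2-2\Big)ds.$$
By [27, Theorem 6 and Corollary 7], $\widehat E(t)=\int E(x)e^{-2\pi ixt}dx$ equals $1/(\pi it)$ for $|t|\ge1$.

The integral formula shows that $b$ is decreasing and that $0\le b\le\min\{x^{-2},x^{-3}/3\}$. In particular $0\le E\le1$ on $(0,\infty)$. The function $xE(x)$ vanishes at the integers, and its Fourier transform is $-1/(2\pi^2t^2)$ for $|t|\ge1$. Poisson summation therefore gives $\int_0^\infty xE(x)\,dx=1/12$.

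Let $n=\lfloor N/6\rfloor$, $M=6n$ and $x=M\theta/(2\pi)$. Define
$$\rho(\theta)=\rho_*(\theta)-\sum_{j\in\mathbb Z}(-1)^jE(x-nj).$$
Only frequencies $l$ which are odd multiples of $3$ occur, with coefficients $6/(\pi il)-(6/M)\widehat E(l/M)$. So $\rho$ is a trigonometric polynomial of degree less than $M$. For $0<\theta<\pi/3$,
$$1-\rho=\frac{\sin^2\pi x}{\pi^2}\sum_{j\ge0}(-1)^j\big(b(x+nj)+b(n-x+nj)\big).$$
The series is alternating with decreasing terms, so $0\le1-\rho\le E(x)+E(n-x)\le2$. Hence $|\rho|\le1$, and $\rho$ defines a body of constant width and degree at most $N$. Using $|h_*(\theta)|\le\operatorname{dist}(\theta,\frac\pi3\mathbb Z)/\sqrt3$ in (13), we obtain
$$m_N-m\le\frac{12}{\sqrt3}\Big(\frac{2\pi}M\Big)^2\int_0^\infty xE(x)\,dx=\frac{4\pi^2+o(1)}{\sqrt3\,N^2}. \tag{14}$$

*The quadratic term is negligible.* This step is a local form of the linear stability of the Reuleaux triangle, for which see [8]. Let $h,\rho$ now correspond to $K_N$. Translate $K_N$ so that $h$ has no first harmonics. Rotate it so that the third harmonic of $\rho$ is a non-negative multiple of $\sin3\theta$. Every limit point is a Reuleaux triangle with the same normalization, so $z\to0$ uniformly. Since $z''$ is bounded, $z\to0$ in $C^1$.

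The function $\delta$ is orthogonal to $\cos\theta$, $\sin\theta$ and $\cos3\theta$. These three functions interpolate arbitrary values at $0,\pi/3,2\pi/3$, the determinant being $3\sqrt3/2$. Let $f$ be Lipschitz with $f(\theta+\pi)=-f(\theta)$. After subtracting its interpolant, $f$ vanishes at all zeros of $h_*$ and is bounded by $C\|f\|_{W^{1,\infty}}|h_*|$. Therefore
$$\Big|\int f\delta\Big|\le C\|f\|_{W^{1,\infty}}L. \tag{15}$$
Taking $f=z$ and using (13), we get
$$m_N-m=(1+o(1))L. \tag{16}$$

*Lower bound.* Fix $\eta\in(0,1)$. The function $|h_*|/|\sin3\theta|$ extends to a positive continuous function of period $\pi/3$. Approximate it from below by a positive trigonometric polynomial of that period, and multiply by $\sin3\theta$. This gives a trigonometric polynomial $\varphi$ with
$$\operatorname{sgn}\varphi=\rho_*,\qquad|\varphi|\le|h_*|,\qquad\varphi'(0)\ge(1-\eta)/\sqrt3.$$
Let $M'$ be the least multiple of $6$ greater than $N+\deg\varphi$, and put $s=2\pi/M'$. The trapezoidal rule with step $s$ is exact for $\varphi\rho$. Since $|\rho|\le1$,
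$$L\ge\int|\varphi|-\int\varphi\rho\ge\int|\varphi|-s\sum_{j=1}^{M'}|\varphi(js)|=s^2\varphi'(0)+O(s^4).$$
The last equality is the Euler–Maclaurin formula on the six intervals where $|\varphi|$ is smooth. Letting $N\to\infty$ and then $\eta\to0$ gives $\liminf N^2L\ge4\pi^2/\sqrt3$. With (14) and (16), this proves the expansion.

*Distance to the optimizer.* We have $z=\mathsf G*\delta$, where
$$\mathsf G(\theta)=\frac1\pi\sum_{l\ge3,\ l\text{ odd}}\frac{\cos l\theta}{1-l^2}.$$
This function is Lipschitz, because $\mathsf G+\mathsf G''$ is a finite measure. So (15) gives $\|z\|_\infty\le CL\le CN^{-2}$. The reverse bound follows from the expansion, since the area is Lipschitz for $d_H$ on bounded families. $\square$

For $w=2$ and $N=250$, the first two terms of the expansion add up to about $2.8194$. The value computed in [3] is $2.8196$, and the limit is about $2.8191$.

**Remark 4.** The rate $N^{-2}$ in Theorem 2 is optimal in every dimension. Let $Q\subset B$ be a body of constant width $w$ containing an equilateral triangle of side $w$. Such bodies exist, because every set of diameter $w$ lies in a body of constant width $w$. The Meissner bodies are examples.

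The projection of $Q$ onto the plane of the triangle is a Reuleaux triangle. Projection preserves constant width and does not increase the degree or the Hausdorff distance. Comparing projected areas by Theorem 5 gives $d_H(K,Q)\ge c_0N^{-2}$ for large $N$ and all $K\in\mathcal K_N^d$ of constant width $w$. It remains to take $\mathcal G=d_H(\cdot,Q)$.

### 5.3 Inclusion constraint

**Theorem 6.** *In Problem 3, let $\Omega\subset\mathbb R^d$ be a convex polytope. Then $c_0N^{-1}\le m_N-m\le CN^{-1}$ for all large $N$.*

*Proof:* The upper bound follows from Theorem 2. By [1], the Cheeger set $K^*$ of a convex body is unique, convex and of class $C^{1,1}$. Thus $K_N\to K^*$.

In the interior of $\Omega$, the sum $H$ of the principal curvatures of $\partial K^*$ equals $m$. If $\partial K^*\cap\partial\Omega$ had zero area, Minkowski's formula would give
$$(d-1)\mathcal H^{d-1}(\partial K^*)=\int_{\partial K^*}H\,x\cdot n=md|K^*|=d\,\mathcal H^{d-1}(\partial K^*),$$
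which is impossible. By convexity, $K^*$ therefore contains a relatively open piece of a facet $F$ of $\Omega$. Let $\nu$ be the outer normal of $F$.

Choose a small ball $U$, centered on this piece, in which $K^*$ coincides with a half-space. Take it at positive distance from the hyperplanes of the other facets. Let $\zeta\in C_c^\infty(U)$ satisfy $0\le\zeta\le1$ and be positive at the center. Let $x_N$ maximize $x\cdot\nu$ on $K_N$, and put
$$V_N(x)=\zeta(x)|x-x_N|^2\nu,\qquad t=a/N.$$
For small $a$, inequality (7) gives $(y+tV_N(y))\cdot\nu\le x_N\cdot\nu$ for all $y\in K_N$. The inequalities defining the other facets are preserved for small $t$. By Property 4, $(\mathrm{Id}+tV_N)(K_N)$ is a convex subset of $\Omega$.

Its volume and perimeter have first order expansions in $t$, with remainders $O(t^2)$ uniform in $N$. Consider any subsequence along which $x_N\to x_\infty$. By the weak continuity of support measures [25, Section 4.2], the first variations satisfy
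$$\int_{K_N}\operatorname{div}V_N\to\int_F\zeta(x)|x-x_\infty|^2\,d\mathcal H^{d-1}>0,\qquad \int_{\partial K_N}\operatorname{div}_\tau V_N\to0.$$
The second limit vanishes because the limit field is normal to a flat part of $\partial K^*$. Hence $m\le m_N-c_0t$ for large $N$ in this subsequence. Every subsequence contains one of this kind, so $\liminf N(m_N-m)>0$. $\square$

## 6 Conclusions

The spectral discretization of the support function has optimal order $N^{-1}$ for Lipschitz functionals, and $N^{-2}$ for bodies of constant width. These orders are retained with a number of convexity constraints proportional to the number of unknowns. For eigenvalue problems, the first order is exact precisely when every minimizer has a segment in its boundary.

All estimates concern global minima and exactly evaluated functionals. We have not determined whether the trace inequality of Section 2.2 can be omitted, or whether the bound $O(N^{-2})$ is attained by the volume functional when $d\ge3$.
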